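\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\title{A Short Proof of the Threshold Structure and the Value of Service Rate Flexibility in an $M/M/1$ Queue with Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $M/M/1$ queue that earns a fixed reward per admitted customer and may switch freely among finitely many service rates, under nondecreasing convex holding and service costs. Dimitrakopoulos and Burnetas proved that the optimal policy has threshold form, that the gain over using only the slowest rate is nondecreasing in the queue length, and that the faster rates never lower the admission threshold. We give a short proof of these results with no case analysis. The first differences of the value function satisfy a closed recursion whose right side is visibly nondecreasing in each argument, and each theorem follows from it by an induction of a few lines. The recursion also shows that their sufficient condition for flexibility to have no value at low congestion is valid in every finite horizon. The results pass to the discounted and average criteria with no growth condition on the holding cost. The threshold and comparison theorems also hold, in finite horizon and under discounting, when payment is made on departure.
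\end{abstract}

\section{Introduction}\label{sec:intro}

The manager of a congested queue can turn customers away or pay to serve them faster. The first remedy loses revenue and the second raises the operating cost, so it is natural to ask how the availability of one changes the use of the other.

\citet{DB} answer this question for an $M/M/1$ queue with a fixed admission reward, finitely many service rates, no switching cost, and nondecreasing convex holding and service costs. Their main result has two parts, both valid in every finite horizon. The value function is concave and both controls are of threshold type (their Theorem~2). The value of flexibility, which is the gain over a system confined to the slowest rate, is nondecreasing in the queue length, and the flexible system has an admission threshold at least as large (their Theorem~3). Their proofs substitute the threshold policy into the optimality equations and examine the possible positions of neighboring states relative to the thresholds. This takes several pages.

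In this paper we prove both parts under the same hypotheses, without locating any threshold during the inductions. Let $d_n(x)$ be the profit lost by having $x+1$ customers instead of $x$ when $n$ transitions remain, and let $h$ be the holding cost. One subtraction gives
\[
d_{n+1}(x)=h(x+1)-h(x)+F\bigl(d_n(x-1),d_n(x),d_n(x+1)\bigr),
\]
where $F$ is a sum of maxima and minima of nondecreasing affine functions. Since $F$ is nondecreasing in each argument and vanishes at the origin, $d_n$ stays nonnegative and nondecreasing in $x$. This is the first part. The slow system obeys the same recursion with a function $\hat F$, and $F\le\hat F$ on nondecreasing triples. This is the second part. The whole argument consists of Lemma~\ref{lem:rec} and the proofs of Theorems~\ref{thm:thr} and~\ref{thm:flex}; the rest of the paper draws consequences.

Threshold results for this kind of queue are classical. They go back to \citet{Naor} and \citet{Stidham} for admission control and to \citet{Crabill} for service control. Induction on the uniformized optimality equations is due to \citet{Lippman}. Joint control under the average criterion is studied by \citet{AS} and \citet{AH}.

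The standard way to shorten such inductions is event-based dynamic programming, surveyed by \citet{Koole} and applied to the comparison of systems by \citet{COK}. There the optimality equation is split into operators, and one needs a lemma for each operator and each property to be propagated. For the present theorems these properties would be monotonicity, concavity and supermodularity across the two systems. In a recent model with two rates and temporary control, \citet{KKSa} obtain convexity in this way. \citet[Proposition~2.2]{KKSb} then show that the value of control is monotone in the queue length by treating separately the states below, at and above the threshold. Here a single identity takes the place of both the operator lemmas and the cases.

Closest to our argument is \citet{KLT}, on service control with modulated arrivals and no admission control. Following \citet{GH}, they write the optimality equation in terms of value differences and the conjugate $\phi$ of the service cost. To compare arrival phases (their Theorem~3.4) they use the fact that $\phi(y)$ and $\bar\mu y-\phi(y)$ are nondecreasing, where $\bar\mu$ is the largest rate. This is exactly the monotonicity of the service part of $F$. They prove monotonicity and convexity in the queue length separately, by substituting actions that are optimal in neighboring states. Our other ingredients are also known. Differencing the admission term is a familiar step in revenue management \citep[Chapter~2]{TvR}, and the principle that an order-preserving, translation-invariant recursion preserves monotone sequences belongs to the theory of monotone difference schemes \citep{CM}. Our contribution is the observation that, once these are combined, the monotonicity of one explicit function yields all the required inequalities, including those at the empty state.

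The recursion also settles a point left open by \citet{DB}. They give a condition under which flexibility has no value at low congestion, but prove it only for the infinite horizon, because they did not know whether the thresholds are monotone in $n$. We show that they are, so the condition holds in every horizon. A similar monotonicity is proved by \citet[Proposition~3.2]{KKSa} for their model.

Section~\ref{sec:model} presents the model, the recursion and the threshold structure. Section~\ref{sec:flex} treats the value of flexibility in finite horizon and under discounting. Sections~\ref{sec:avg} and~\ref{sec:dep} deal with the average criterion and with payment on departure, and Section~\ref{sec:concl} gives two extensions.

\section{Model Description}\label{sec:model}

Customers arrive at a single exponential server in a Poisson stream of rate $\lambda>0$. Each one is either rejected or admitted for a reward $R\ge0$. The service rate can be changed, free of charge, among $0<\mu_1<\dots<\mu_k$, and rate $\mu_j$ costs $c_j$ per unit time. The service cost is nondecreasing and convex, that is,
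\[
0\le\zeta_2\le\dots\le\zeta_k,\qquad\text{where }\ \zeta_j=\frac{c_j-c_{j-1}}{\mu_j-\mu_{j-1}},
\]
and we put $\zeta_{k+1}=+\infty$. Holding $x$ customers costs $h(x)$ per unit time, where $\Delta h(x)=h(x+1)-h(x)$ is nonnegative and nondecreasing. Profits are discounted at rate $\beta\ge0$.

\subsection{The Optimality Equations in Difference Form}

As in \citet{DB}, we work with the process uniformized at rate $\Lambda=\lambda+\mu_k$ \citep[see][Section~11.5]{Puterman}, and choose the time unit so that $\Lambda+\beta=1$. The discount factor per transition is then $\Lambda$. The state is $(x,i)$, where $x\ge0$ is the queue length, $i=1$ if an arrival awaits a decision, and $i=0$ otherwise. The optimal profit with $n$ transitions remaining is given by $v_0\equiv0$ and
\begin{align}
v_{n+1}(x,1)&=\max\{R+v_{n+1}(x+1,0),\ v_{n+1}(x,0)\},\label{eq:adm}\\
v_{n+1}(x,0)&=-h(x)+\lambda v_n(x,1)\notag\\
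&\quad+\max_{j}\bigl\{-c_j+\mu_jv_n((x-1)^+,0)+(\mu_k-\mu_j)v_n(x,0)\bigr\}.\label{eq:ser}
\end{align}
At $x=0$ the last maximum equals $-c_1+\mu_kv_n(0,0)$, so an empty system pays for the slowest rate.

Define the burden of an extra customer by
\[
\Delta_n(x,i)=v_n(x,i)-v_n(x+1,i),\qquad d_n(x)=\Delta_n(x,0),\qquad d_n(-1)=0.
\]
To describe its evolution, let
\begin{align*}
\phi(p)&=\max_j\{\mu_jp-c_j\},\\
\psi(q)&=\min_j\{(\mu_k-\mu_j)q+c_j\}=\mu_kq-\phi(q),\\
A(q,r)&=\max\{q,R\}+\min\{r,R\}-R,\\
F(p,q,r)&=\phi(p)+\psi(q)+\lambda A(q,r).
\end{align*}
By inspection, \emph{all four functions are nondecreasing in every argument}. Also $A(q,q)=q$ and $F(0,0,0)=0$.

\begin{lemma}\label{lem:rec}
For all $n\ge0$ and $x\ge0$,
\begin{align}
\Delta_n(x,1)&=A\bigl(d_n(x),d_n(x+1)\bigr),\label{eq:A}\\
d_{n+1}(x)&=\Delta h(x)+F\bigl(d_n(x-1),d_n(x),d_n(x+1)\bigr).\label{eq:rec}
\end{align}
\end{lemma}

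\begin{proof}
Equations \eqref{eq:adm} and \eqref{eq:ser} read
\begin{align}
v_n(x,1)&=v_n(x,0)+(R-d_n(x))^+,&&n\ge1,\label{eq:adm2}\\
v_{n+1}(x,0)&=-h(x)+\lambda v_n(x,1)+\mu_kv_n(x,0)+\phi(d_n(x-1)),&&n\ge0.\label{eq:ser2}
\end{align}
Subtract from each equation the same equation at $x+1$. The first gives \eqref{eq:A}, because $q+(R-q)^+-(R-r)^+=A(q,r)$; for $n=0$ both sides of \eqref{eq:A} are zero. The second gives
\[
d_{n+1}(x)=\Delta h(x)+\lambda\Delta_n(x,1)+\phi(d_n(x-1))+\bigl[\mu_kd_n(x)-\phi(d_n(x))\bigr],
\]
which is \eqref{eq:rec}.
\end{proof}

\subsection{The Optimal Threshold Policy}

Let $a^d_{n+1}(x)\in\{0,1\}$ and $a^s_{n+1}(x)\in\{1,\dots,k\}$ be the maximizing decisions in \eqref{eq:adm} and \eqref{eq:ser}, where $a^d_{n+1}(x)=1$ means admission. Ties are resolved in favor of admission and of the slowest rate. For a sequence $f$ write $T_f(\theta)=\sup\{x\ge0:f(x)\le\theta\}$, with $\sup\emptyset=-1$, and set
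\begin{equation}\label{eq:thr}
B^d_n=T_{d_n}(R),\qquad B^s_{n,0}=0,\qquad B^s_{n,j}=1+T_{d_n}(\zeta_{j+1}),\quad j=1,\dots,k.
\end{equation}
These thresholds may be infinite. The next statement is Lemma~1 and Theorem~2 of \citet{DB}.

\begin{theorem}\label{thm:thr}
For every $n\ge0$:
\begin{enumerate}
\item[\bf i.] $v_n(x,i)$ is nonincreasing and concave in $x$, for $i=0,1$.
\item[\bf ii.] $a^d_{n+1}(x)=1$ if and only if $x\le B^d_{n+1}$. Moreover $a^s_{n+1}(0)=1$, and for $x>0$ we have $a^s_{n+1}(x)=j$ if and only if $B^s_{n,j-1}<x\le B^s_{n,j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{i.} We claim that
\begin{equation}\label{eq:chain}
0=d_n(-1)\le d_n(0)\le d_n(1)\le\cdots.
\end{equation}
This is trivial for $n=0$. If it holds for $n$, then the right side of \eqref{eq:rec} is nondecreasing in $x$ and at least $F(0,0,0)=0$, so it holds for $n+1$. By \eqref{eq:A}, $\Delta_n(x,1)$ is also nonnegative and nondecreasing in $x$.

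\textbf{ii.} Admission is chosen exactly when $d_{n+1}(x)\le R$, which by \eqref{eq:chain} means $x\le B^d_{n+1}$. The service decision is the least maximizer of $\mu_jp-c_j$ at $p=d_n(x-1)$. Passing from $j$ to $j+1$ changes this quantity by $(\mu_{j+1}-\mu_j)(p-\zeta_{j+1})$. Since the $\zeta_j$ are nondecreasing,
\[
a^s_{n+1}(x)\le j\iff d_n(x-1)\le\zeta_{j+1}\iff x\le B^s_{n,j}
\]
for all $x\ge0$ and $j=1,\dots,k$.
\end{proof}

\section{The Value of Service Flexibility}\label{sec:flex}

The \emph{admission control subproblem} is obtained by allowing only $j=1$ in \eqref{eq:ser}, with the same uniformization rate. We mark its quantities with a hat. Lemma~\ref{lem:rec} and the proof of \eqref{eq:chain} do not depend on the set over which $j$ ranges. Hence the subproblem has the admission threshold $\hat B^d_n=T_{\hat d_n}(R)$, and its burdens satisfy \eqref{eq:A} and \eqref{eq:rec} with $F$ replaced by the nondecreasing function
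\[
\hat F(p,q,r)=\mu_1p+(\mu_k-\mu_1)q+\lambda A(q,r).
\]
The value of flexibility is $\epsilon_n(x,i)=v_n(x,i)-\hat v_n(x,i)\ge0$. The following is Theorem~3 of \citet{DB}.

\begin{theorem}\label{thm:flex}
For every $n\ge0$:
\begin{enumerate}
\item[\bf i.] $\epsilon_n(x,i)$ is nondecreasing in $x$, for $i=0,1$.
\item[\bf ii.] $\hat B^d_n\le B^d_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p\le q$ and $j$ attains the maximum in $\phi(p)$, then
\[
\phi(p)+\psi(q)\le\mu_jp+(\mu_k-\mu_j)q\le\mu_1p+(\mu_k-\mu_1)q,
\]
so $F(p,q,r)\le\hat F(p,q,r)$. Suppose that $d_n\le\hat d_n$, as is the case for $n=0$. By \eqref{eq:chain} and the monotonicity of $\hat F$,
\[
d_{n+1}(x)\le\Delta h(x)+\hat F\bigl(d_n(x-1),d_n(x),d_n(x+1)\bigr)\le\hat d_{n+1}(x).
\]
Thus $d_n\le\hat d_n$ for all $n$, which gives \textbf{ii}. Together with \eqref{eq:A} it gives $\epsilon_n(x+1,i)-\epsilon_n(x,i)=\hat\Delta_n(x,i)-\Delta_n(x,i)\ge0$, which is \textbf{i}.
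\end{proof}

This completes the proof of the main result. We next use the recursion to compare different horizons.

\begin{proposition}\label{prop:hor}
The burdens $d_n(x)$ and $\hat d_n(x)$ are nondecreasing in $n$. Consequently all the thresholds are nonincreasing in $n$.
\end{proposition}

\begin{proof}
We have $d_0=0\le d_1$, and by \eqref{eq:rec} the inequality $d_{n-1}\le d_n$ implies $d_n\le d_{n+1}$. The same applies to $\hat d_n$.
\end{proof}

It is immediate from \eqref{eq:thr} that $B^d_n+1\le B^s_{n,j}$ whenever $R\le\zeta_{j+1}$. Taking $j=1$ leads to a finite horizon form of Theorem~4 of \citet{DB}. As in their proof, the point is that the queue never reaches a state in which a faster rate is used.

\begin{theorem}\label{thm:zero}
If $R\le\zeta_2$, then for every $n\ge0$ we have $\hat B^d_n=B^d_n$, and $\epsilon_n(x,i)=0$ for $x\le B^s_{n,1}$ and $i=0,1$.
\end{theorem}

\begin{proof}
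Put $b_n=B^s_{n,1}$, and follow the optimal policy from a state with $x\le b_n$ and $n\ge1$ transitions remaining. After the admission decision, if there is one, the queue length is at most $\max\{x,B^d_n+1\}\le b_n\le b_{n-1}$. So rate $\mu_1$ is chosen, and the next state $(x',i')$ has $x'\le b_{n-1}$. By induction the policy uses only $\mu_1$. It is therefore feasible in the subproblem, and $\epsilon_n(x,i)=0$.

If $0\le x\le B^d_n$, then $x+1\le b_n$, so $\hat d_n(x)=d_n(x)\le R$. Hence $\hat B^d_n\ge B^d_n$, and Theorem~\ref{thm:flex} gives equality.
\end{proof}

\subsection{Flexibility Under Infinite Horizon Discounting}

Proposition~\ref{prop:hor} lets us pass to the limit without a growth condition on $h$. The next lemma also serves the average criterion.

\begin{lemma}\label{lem:lim}
Let $\beta\ge0$. As $n\to\infty$, $d_n(x)$ increases to a finite limit $d(x)$, and $\gamma_n(x)=v_{n+1}(x,0)-\Lambda v_n(x,0)$ tends to a finite limit $\gamma(x)$. The thresholds decrease to the values $B^d$ and $B^s_j$ obtained from \eqref{eq:thr} with $d$ in place of $d_n$. The same holds for the subproblem.
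\end{lemma}

\begin{proof}
By \eqref{eq:adm2} and \eqref{eq:ser2}, for $n\ge1$,
\[
\gamma_n(x)=-h(x)+\lambda(R-d_n(x))^++\phi(d_n(x-1)).
\]
Also $\gamma_n(x)-\gamma_n(x+1)=d_{n+1}(x)-\Lambda d_n(x)\ge0$. Therefore
\[
-h(x+1)+\mu_1d_n(x)-c_1\le\gamma_n(x+1)\le\gamma_n(0)\le-h(0)+\lambda R-c_1.
\]
So $d_n(x)$ is bounded in $n$ and converges, and then so does $\gamma_n(x)$. Finally, $d(x)\le\theta$ if and only if $d_n(x)\le\theta$ for all $n$, so $T_d(\theta)=\inf_nT_{d_n}(\theta)$. For the subproblem, replace $\phi(p)$ by $\mu_1p-c_1$.
\end{proof}

Let $\pi^*$ be the stationary policy with thresholds $B^d$ and $B^s_j$. For any policy $\pi$, possibly history dependent, let $v^\pi_n\le v_n$ be its expected profit over $n$ transitions, and let $S_n$ be the state after them. For a given initial state, $S_n$ takes finitely many values. If $\beta>0$, the discounted profit of $\pi$ is $\lim_nv^\pi_n$, which exists in $[-\infty,\infty)$ because one-step profits are bounded above.

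\begin{theorem}\label{thm:disc}
Let $\beta>0$.
\begin{enumerate}
\item[\bf i.] $v_n$ converges pointwise to the optimal discounted profit $v$, and $\pi^*$ is optimal. Likewise $\hat v_n$ converges to the optimal profit $\hat v$ of the subproblem, for which the threshold $\hat B^d$ is optimal.
\item[\bf ii.] $\epsilon=v-\hat v$ is nondecreasing in $x$, and $\hat B^d\le B^d$.
\item[\bf iii.] If $R\le\zeta_2$, then $\hat B^d=B^d$, and $\epsilon(x,i)=0$ for $x\le B^s_1$ and $i=0,1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $v_{n+1}(x,0)=\Lambda v_n(x,0)+\gamma_n(x)$ and $\Lambda<1$, we have $v_n(x,0)\to\gamma(x)/\beta$. By \eqref{eq:adm2}, $v_n(x,1)$ converges too. Call the limit $v$. No policy earns more than $v$, because $v^\pi_n\le v_n$.

The function $v$ solves \eqref{eq:adm}--\eqref{eq:ser} with the subscripts removed, and $\pi^*$ attains the maxima, by the proof of Theorem~\ref{thm:thr}(ii). Being nonincreasing in $x$, $v$ is bounded above by a constant $C$. Iterating the equations from a state $s$ gives
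\[
v(s)=v^{\pi^*}_n(s)+\Lambda^n\Ex^{\pi^*}_s v(S_n)\le v^{\pi^*}_n(s)+\Lambda^nC,
\]
so $\pi^*$ earns $v$. The same argument applies to the subproblem. Parts \textbf{ii} and \textbf{iii} follow by letting $n\to\infty$ in Theorems~\ref{thm:flex} and~\ref{thm:zero}, since $B^s_1\le B^s_{n,1}$ for all $n$.
\end{proof}

\section{The Average Reward Case}\label{sec:avg}

Now let $\beta=0$, so that $\Lambda=1$ and transitions occur at unit rate. The average profit of a policy $\pi$ is $\limsup_nv^\pi_n/n$. The thresholds and the policy $\pi^*$ are again those supplied by Lemma~\ref{lem:lim}.

\begin{theorem}\label{thm:avg}
Let $\beta=0$.
\begin{enumerate}
\item[\bf i.] $\pi^*$ is average optimal, and its average profit $g$ does not depend on the initial state. Likewise the threshold $\hat B^d$ is optimal for the subproblem, with a constant average profit $\hat g$.
\item[\bf ii.] $\hat g\le g$ and $\hat B^d\le B^d$, with equality in both if $R\le\zeta_2$.
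\item[\bf iii.] These thresholds are the limits of the discounted ones as the discount rate decreases to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{i.} Here $\gamma(x)-\gamma(x+1)=d(x)-d(x)=0$, so $\gamma$ is a constant $g$ and $v_n/n\to g$ in every state. Hence no policy earns more than $g$. By Lemma~\ref{lem:lim} and \eqref{eq:adm2}, the limit $w(x,i)=\lim_n[v_n(x,i)-v_n(0,0)]$ exists and is at most $R$. It solves \eqref{eq:adm}--\eqref{eq:ser} with the subscripts removed and $g$ added to the left side of \eqref{eq:ser}, and $\pi^*$ attains the maxima. Thus
\[
w(s)+ng=v^{\pi^*}_n(s)+\Ex^{\pi^*}_s w(S_n)\le v^{\pi^*}_n(s)+R,
\]
and $\pi^*$ earns $g$. The same argument applies to the subproblem.

\textbf{ii.} Let $n\to\infty$ in Theorems~\ref{thm:flex} and~\ref{thm:zero}, noting that $g-\hat g=\lim_n\epsilon_n(0,0)/n$ and $B^s_{n,1}\ge0$.

\textbf{iii.} Keep the rates and costs fixed and introduce a discount rate $\alpha\ge0$. Renormalizing time leaves $R$ and the $\zeta_j$ unchanged and divides the nonnegative right side of \eqref{eq:rec} by $1+\alpha$. By induction, the resulting burdens $d^\alpha_n(x)$ are continuous and nonincreasing in $\alpha$. So, as $\alpha\downarrow0$, $d^\alpha=\sup_nd^\alpha_n$ increases to $\sup_n\sup_{\alpha>0}d^\alpha_n=d$. The thresholds converge as in Lemma~\ref{lem:lim}, and the subproblem is handled in the same way.
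\end{proof}

\section{Reward Collected at Service Completions}\label{sec:dep}

Suppose that each customer pays on leaving. Then $R$ disappears from \eqref{eq:adm}, and for $x>0$ the term $\mu_jR$ is added inside the maximum in \eqref{eq:ser}. Let $\tilde v_n$ be the resulting value function, with $\tilde v_0\equiv0$, and let $\tilde d_n(x)=\tilde v_n(x,0)-\tilde v_n(x+1,0)$.

\begin{proposition}\label{prop:dep}
With payment on departure, $\tilde v_n(x,i)$ is concave in $x$, and Theorems~\ref{thm:thr}(ii) and~\ref{thm:flex} hold with $B^d_n=T_{\tilde d_n}(0)$ and $B^s_{n,j}=1+T_{\tilde d_n}(\zeta_{j+1}-R)$ for $j=1,\dots,k$. If $\beta>0$, a stationary threshold policy is optimal over the infinite horizon, and Theorem~\ref{thm:disc}(ii) and (iii) hold.
\end{proposition}

\begin{proof}
Put $u_n(x,i)=\tilde v_n(x,i)-Rx$. Substitution, using $1-\Lambda=\beta$, shows that $u_n$ satisfies \eqref{eq:adm}--\eqref{eq:ser} with the nondecreasing convex holding cost $h(x)+\beta Rx$ and the terminal value $u_0(x,i)=-Rx$. Its burden is $\tilde d_n(x)+R$ for $x\ge0$, and the shift changes neither the decisions nor the value of flexibility. The terminal value enters Lemma~\ref{lem:rec} and Theorems~\ref{thm:thr} and~\ref{thm:flex} only at $n=0$. There the burdens of both systems equal $R\ge0$ for all $x\ge0$, and $A(R,R)=R$, so the three proofs apply to $u_n$.

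The substitution is valid action by action, hence for every policy. If $\beta>0$, the terminal value contributes at most $\Lambda^nR(x+n)$ in absolute value, which tends to zero. So the discounted profit of every policy equals $Rx$ plus its profit in the model of Section~\ref{sec:model} with holding cost $h(x)+\beta Rx$. Theorem~\ref{thm:disc} applies to that model.
\end{proof}

Proposition~\ref{prop:hor} and the finite horizon Theorem~\ref{thm:zero} rely on a zero terminal burden, and we do not claim them for this variant.

\section{Conclusions and Extensions}\label{sec:concl}

Concavity of the value function and the comparison of the two systems rest on three facts: $F$ and $\hat F$ are nondecreasing, they vanish at the origin, and $F(p,q,r)\le\hat F(p,q,r)$ for $p\le q$. None of these uses convexity of the service cost, which served only to express the service thresholds through the numbers $\zeta_j$. Theorems~\ref{thm:thr}(i) and~\ref{thm:flex} therefore hold for any nondecreasing $c_1,\dots,c_k$.

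The argument also covers finitely many customer classes with arrival rates $\lambda_m$ and admission rewards $R_m$, provided that the classes share the service rates and the holding cost depends only on the total queue length. The term $\lambda A$ in $F$ and $\hat F$ becomes $\sum_m\lambda_mA_m$, where $A_m$ is $A$ with $R_m$ in place of $R$, and the three facts remain true. Thus, in every finite horizon, class $m$ is admitted up to the threshold $T_{d_n}(R_m)\ge T_{\hat d_n}(R_m)$, as \citet{DB} anticipated. Switching costs and class-dependent service rates enlarge the state, so that the burdens no longer form a single sequence, and the present proof does not cover them.

\end{document}
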